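\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\hF}{\hat{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bft}{\mathbf{f}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}

\title{Optimal Generalization Bounds for\\ Entire Structured Prediction Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured prediction cascade trades accuracy for speed by pruning the output space with a sequence of learned models. Weiss, Sapp and Taskar bounded the generalization of both quantities for one level. Their bound is linear in the number of clique assignments and needs a fresh sample for every level. We prove a bound for the entire cascade, with all weights and thresholds learned from one sample. It depends only on the clique assignments that can be reached when near-threshold decisions go either way, and it is logarithmic in their number. It also gives a fast rate when the training loss is small. For one level our losses are exactly the original ones, and the factor $m\sqrt{|\cC|}$, for $m$ assignments and $|\cC|$ cliques, becomes $|\cC|\sqrt{\ln(em/|\cC|)}$. Lower bounds for the filtering and efficiency losses show that the joint dependence on depth, cliques, assignments, margin, training loss and sample size is optimal up to an absolute constant.
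\end{abstract}

\section{Introduction}

Pruning makes rich structured models affordable, at the risk of discarding the correct output. The cascades of \citet{wst} learn how to make this trade-off. Each level computes max-marginals, removes the clique assignments that fall below an input-dependent threshold, and hands the rest to a finer model. The \emph{filtering loss} $\cL_f$ records whether the correct output fails to clear the threshold. The \emph{efficiency loss} $\cL_e$ is the fraction of assignments that survive.

Both losses are estimated from data, so one needs to know how far the estimates can be trusted. Consider one level with $|\cC|$ cliques, $m$ clique assignments, clique features of norm at most $1$ and weights of norm at most $B$. Theorem~1 of \citet{wst} states that, for either loss and with probability $1-\delta$ over $n$ examples,
\begin{equation}\label{eq:old}
\E[\cL]\le\hE[\cL^\gamma]+\frac{c\,mB\sqrt{|\cC|}}{\gamma\sqrt n}+\sqrt{\frac{8\ln(2/\delta)}{n}} .
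\end{equation}
Here $\hE$ is the sample average and $\cL^\gamma$ is the ramp version of $\cL$ at margin $\gamma$.

This guarantee has three limitations. It grows linearly with $m$, although cascades are used because $m$ is large. Its rate stays at $n^{-1/2}$ even when the losses are tuned to be near zero. Finally, it extends to several levels only if each has its own sample, while the learning algorithm of \citet{wst} reuses one sample throughout. The difficulty with reuse is that each threshold averages over the survivors of the previous level, and so is a discontinuous function of the earlier weights.

We remove all three limitations.
\begin{itemize}
\item In Sections~\ref{sec:spc} and~\ref{sec:loss}, we extend the margin-augmented losses to an entire cascade by following every way of resolving near-threshold decisions. We show that some such change is needed, because \eqref{eq:old} is false at the second level when the sample is reused.
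\item In Section~\ref{sec:theory}, we bound these losses uniformly over all weights and thresholds (Theorem~\ref{thm:upper}). For $T$ levels with the same parameters, training loss at most $\epsilon>0$, $|\cC|B\ge\gamma$ and constant $\delta$, the generalization gap is
\[
O\big(\sqrt{\epsilon\Delta}+\Delta\big),\qquad \Delta=\frac{T|\cC|^2B^2}{\gamma^2n}\,\ln\frac{eTm}{|\cC|\epsilon}.
\]
Now $m$ need only bound the number of assignments reachable after pruning.
\item In the same section, we give matching lower bounds for both losses at every depth, including $T=1$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

We know of no later work that sharpens \eqref{eq:old} itself, so we compare with what later general methods give for these losses.

\paragraph{Bounds for a single structured model.} The vector contraction inequality of \citet{maurer}, or the factor graph analysis of \citet{cortes}, reduces $m\sqrt{|\cC|}$ to $\sqrt{m|\cC|}$. The covering argument of \citet{mustafa} applies to losses that are Lipschitz in the sup norm. For fixed $B/\gamma$ it gives $|\cC|\sqrt{\ln(mn)}\,\ln n$. Our factor $|\cC|\sqrt{\ln(em/|\cC|)}$ improves on both, and neither of those bounds gains from a small training loss. \citet{mustafa} also prove stability bounds that are free of $m$. These concern particular algorithms and convex losses, and are not uniform over the weights.

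\paragraph{Fast rates from margins.} Perturbing the weights with Gaussian noise is the basis of PAC-Bayesian margin bounds \citep{langford,mcallester,biggs}, and we use it too. The usual argument makes the perturbation fail with probability about $1/n$. This leaves $\ln n$ in the leading term, and it replaces the ramp loss by the larger $0$--$1$ margin loss. For binary halfspaces, \citet{larsen} obtained the optimal bound, matching a lower bound of \citet{gronlund}. We take from them the idea of allowing a failure probability comparable to the loss and recovering the difference by contraction. With one level, one clique and two labels, Theorem~\ref{thm:upper} gives their rate at a fixed margin. Our proof also uses KL bounds on Rademacher averages \citep{kakade} and symmetrization with an offset \citep{liang}.

\paragraph{Compositions.} Our losses are inspired by the all-layer margin of \citet{wei}, which perturbs all layers of a network at once. Their bounds use covering numbers of whole layers and carry powers of $\ln n$. We perturb discrete pruning decisions, and pay only for the part of each level that is reached. Our lower bound combines the choice of under-sampled regions, as in \citet{gronlund}, with the effect behind the $T\ln T$ growth of the VC dimension of $T$-fold unions \citep{eisenstat}.

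\section{Structured Prediction Cascades}\label{sec:spc}

Examples $z=(x,y)$ are drawn independently from a fixed distribution. Level $t\in\{1,\dots,T\}$ has a finite product output space $\cY^t$, a set $\cC^t$ of $N_t$ cliques, and scores
\[
\theta^t(x,y')=\sum_{c\in\cC^t}(\theta^t)^\top\bft^t_c(x,y'_c),\qquad \|\bft^t_c(x,y'_c)\|_2\le1 .
\]
The feature dimension is finite but arbitrary. The label $y$ determines a correct output $y^{(t)}\in\cY^t$ at each level. The parameters of the cascade are $w=(\theta^t,\alpha^t)_{t\le T}$, with $\alpha^t\in[0,1]$. Given $B_t>0$, let $\cW$ be the set of all $w$ with $\|\theta^t\|_2\le B_t$ for every $t$. All maps are assumed measurable.

\subsection{Filtering on a lattice}

For a set $S$ of clique assignments $a=(c,y_c)$, let $\cY(S)$ be the set of outputs all of whose clique assignments lie in $S$. We call $S$ a \emph{lattice} if each of its elements occurs in such an output. The max-marginals and the threshold of level $t$ on a nonempty lattice are
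\[
\mu_S(a)=\max_{y'\in\cY(S):\,y'_c=y_c}\theta^t(x,y'),\qquad
\tau_S=\alpha^t\max_{a\in S}\mu_S(a)+\frac{1-\alpha^t}{|S|}\sum_{a\in S}\mu_S(a).
\]
We treat the correct output as one more item, written $\star$, that is compared with the threshold. The \emph{gaps} are
\[
g_S(a)=\mu_S(a)-\tau_S\quad(a\in S),\qquad g_S(\star)=\theta^t(x,y^{(t)})-\tau_S,
\]
with the convention $g_\emptyset(\star)=-\infty$.

The cascade starts from a fixed lattice $S^1$. Level $t$ keeps the set $A^t\subseteq S^t\cup\{\star\}$ of items with positive gap. The next lattice is $S^{t+1}=R_t(x,A^t\setminus\{\star\})$, where $R_t$ is any fixed \emph{refinement} map into the lattices of level $t+1$. Extending $n$-grams by a letter and subdividing image locations are two examples.

\subsection{Tolerant runs}

Fix margins $\gamma_1,\dots,\gamma_T>0$.

\begin{defn}[Tolerant run]
For $s\ge0$, an \emph{$s$-run} of $w$ on $z$ is a sequence $A^1,\dots,A^T$ such that, with $S^{t+1}=R_t(x,A^t\setminus\{\star\})$,
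\[
\{a\in S^t\cup\{\star\}:g_{S^t}(a)>s\gamma_t\}\ \subseteq\ A^t\ \subseteq\ \{a\in S^t\cup\{\star\}:g_{S^t}(a)>-s\gamma_t\}
\]
for every $t$. We write $U^t_s(w,z)$ for the union of the lattices $S^t$ over all $s$-runs.
\end{defn}

The only $0$-run is the actual run of the cascade. The set of $s$-runs grows with $s$, and every initial segment obeying the definition extends to a full $s$-run.

\section{Losses for an Entire Cascade}\label{sec:loss}

Fix \emph{budgets} $m_t\ge N_t$. One may take $m_t$ to be the total number of clique assignments at level $t$, but a cascade that prunes well allows much smaller values.

\begin{defn}[Cascade losses]
A \emph{cost} is a function $\Phi(z,A^1,\dots,A^T)\in[0,1]$. Its loss $\cL(z;w)$ is its value on the actual run. The \emph{filtering loss} $\cL_f$ and the \emph{efficiency loss} $\cL_{e,t}$ of level $t$ come from the costs
\[
\ind{\star\notin A^t\text{ for some }t}\qquad\text{and}\qquad\min\{1,\ |A^t\setminus\{\star\}|/m_t\}.
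\]
\end{defn}

A max-marginal is at least the score of any output in the lattice that agrees with it. So if the correct output is present initially and refinement preserves it, $\cL_f=0$ implies that it is never pruned.

\begin{defn}[Margin-augmented losses]
Say that $w$ \emph{overflows} on $z$ at tolerance $s$ if $|U^t_s(w,z)|>m_t$ for some $t$. In that case let $\ell_s(w,z)=1$. Otherwise let $\ell_s(w,z)$ be the largest cost of an $s$-run. Define
\[
\cL^\gamma(z;w)=\int_0^1\ell_s(w,z)\,ds .
\]
\end{defn}

The function $\ell_s$ is nondecreasing in $s$, so $\cL\le\ell_0\le\cL^\gamma$. Suppose that $T=1$, that $S^1$ contains all $m$ assignments, and that $m_1=m$. There is then no overflow. With the ramp $r_\gamma(v)=\int_0^1\ind{v\le s\gamma}ds$, we get
\begin{equation}\label{eq:same}
\cL_f^\gamma=r_\gamma\big(\theta(x,y)-\tau\big),\qquad \cL_{e,1}^\gamma=\frac1m\sum_a r_\gamma\big(\tau-\mu(a)\big).
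\end{equation}
These are exactly the losses in \eqref{eq:old}.

For $T>1$ one might hope to evaluate \eqref{eq:same} level by level on the lattices of the actual run. This fails when the sample is reused.

\begin{prop}\label{prop:reuse}
For every $n$ there are a distribution and a two-level cascade, with one clique, four labels, $B_t=4$ and $\gamma_t=1$, with the following property. For every sample of size $n$, some $w\in\cW$ has empirical ramp filtering loss $0$ at both levels of the actual run, but its second level prunes the correct label with probability at least $9/10$.
\end{prop}

When refinement is monotone under inclusion, $\ell_s$ can be bounded above without listing the runs. Suppose that all lattices $S$ reached at some level satisfy $I\subseteq S\subseteq O$ for known lattices $I$ and $O$. Then $\mu_S(a)\le\mu_O(a)$. Also, $\mu_S(a)$ is at least $\mu_I(a)$ if $a\in I$, and at least the min-marginal of $a$ in $O$ otherwise. The threshold is monotone in these values, so sorting them gives upper and lower bounds on $\tau_S$. We obtain a set of items that must survive and a set that may survive, and their refinements serve as $I$ and $O$ at the next level. This takes three sparse inference passes per level, though the resulting bound can be loose.

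\section{Generalization Analysis}\label{sec:theory}

The complexity of a cascade is measured by
\[
\kappa_t=\Big(\frac{N_tB_t}{\gamma_t}\Big)^2,\qquad \kappa=1+\sum_{t=1}^T\kappa_t,\qquad
\Gamma(p)=\sum_{t=1}^T\kappa_t\ln\frac{Tm_t}{N_t}+\kappa\ln\frac ep\quad(0<p\le1).
\]
For $\epsilon\in[0,1]$ write $\epsilon_+=\min\{1,\epsilon+\kappa/n\}$. All proofs are in the appendices.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every cascade, cost and distribution, every $n\ge1$ and every $0<\delta<1$. With probability at least $1-\delta$ over one sample of size $n$, every $\epsilon\in[0,1]$ and every $w\in\cW$ with $\hE[\cL^\gamma(Z;w)]\le\epsilon$ satisfy
\[
\E[\cL(Z;w)]\le\hE[\cL^\gamma(Z;w)]+C\big(\sqrt{\epsilon\Delta}+\Delta\big),\qquad
\Delta=\frac{\Gamma(\epsilon_+)+\ln(1/\delta)}{n}.
\]
\end{thm}

The bound is uniform over all weights and all $\alpha^t$. It therefore covers stagewise training, joint training and threshold tuning on the same data. The sizes of the unpruned spaces after the first level do not appear. At zero training loss the rate is $(\ln n)/n$. More generally, a loss of size $\epsilon$ is certified within a constant factor once $\Delta\le\epsilon$.

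Taking $T=1$ and $\epsilon=1$, and noting that the bound is trivial if $\Delta>1$, gives a direct improvement of \eqref{eq:old}.

\begin{cor}\label{cor:one}
There is an absolute constant $C$ such that, in the setting of \eqref{eq:old} and for either loss, with probability at least $1-\delta$ all $\|\theta\|_2\le B$ and all $\alpha\in[0,1]$ satisfy
\[
\E[\cL]\le\hE[\cL^\gamma]+C\,\frac{|\cC|B\sqrt{\ln(em/|\cC|)}}{\gamma\sqrt n}+C\sqrt{\frac{\ln(e/\delta)}{n}} .
\]
\end{cor}

For eight cliques of six letters each over a $26$-letter alphabet, $m\sqrt{|\cC|}$ is about $7\cdot10^9$, while $|\cC|\sqrt{\ln(em/|\cC|)}$ is about $36$.

We next show that Theorem~\ref{thm:upper} cannot be improved, even for trees.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $T,N,n\ge1$ and $q\ge4$ be integers, let $NB/\gamma\ge45$, and let $\epsilon\in[0,1]$. Set $N_t=N$, $B_t=B$, $\gamma_t=\gamma$ and $m_t=Nq^2$ for all $t$, and put $\Delta=\Gamma(\epsilon_+)/n$. For each $\cL\in\{\cL_f,\cL_{e,T}\}$ there are a tree-structured coarse-to-fine cascade and a distribution such that, with probability at least $1/4$, some $w\in\cW$ satisfies
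\[
\E[\cL(Z;w)]\ge\hE[\cL^\gamma(Z;w)]+c\min\big\{1,\sqrt{\epsilon\Delta}+\Delta\big\}.
\]
This $w$ has $\hE[\cL^\gamma]\le\epsilon$ for the filtering loss and $\hE[\cL^\gamma]\le\epsilon+1/q$ for the efficiency loss. It never overflows at tolerances $s\le1$.
\end{thm}

For constant $\delta$, the two theorems match for the filtering loss at every $\epsilon$, and for the efficiency loss at every $\epsilon\ge1/q$. In particular, the complexity term of Corollary~\ref{cor:one} is optimal for both losses. Like \eqref{eq:old}, these statements concern bounds that are uniform over $\cW$. A particular algorithm may do better.

The upper bound also applies to one level of an ensemble with $P$ sub-models. There the joint loss $\cL_{joint}$ and its ramp version are defined from the summed gap $\sum_p\big(\theta_p(x,y)-\tau(x;\theta_p,\alpha)\big)$, where $\tau(x;\theta_p,\alpha)$ is the threshold of sub-model $p$.

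\begin{cor}\label{cor:ens}
If $\|\theta_p\|_2\le B/P$ for all $p$, then Theorem~\ref{thm:upper} holds for $\cL_{joint}$ with $T=1$, $\kappa_1=P(|\cC|B/\gamma)^2$ and $m_1/N_1=m/|\cC|$.
\end{cor}

This replaces the factor $mP\sqrt{|\cC|}$ in Theorem~2 of \citet{wst} by $|\cC|\sqrt{P\ln(em/|\cC|)}$. We make no claim of optimality in $P$.

\section{Conclusion}

We determined, up to an absolute constant, the worst-case generalization gap for the accuracy and efficiency of a structured prediction cascade. For one level the result applies to the original losses. For several levels it needs only one sample, provided the training loss accounts for decisions made close to a threshold. The bound depends on the reachable lattices, so pruning lowers the statistical cost of later levels along with their computational cost. We have not optimized the constants, and we leave open how to minimize the multi-level loss directly.

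\appendix

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:ens}}

Throughout, $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants. We begin with three standard facts \citep[see][]{blm}.
\begin{itemize}
\item[(F1)] If $\xi_1,\dots,\xi_k$ are centered Gaussians of variance at most $1$, then $\E\max_i|\xi_i|\le\sqrt{2\ln(2k)}$.
\item[(F2)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $r$ with probability at most $e^{-r^2/(2L^2)}$.
\item[(F3)] For bounded $\phi$ and distributions $Q,\pi$, we have $\exp(\E_Q\phi)\le e^{\KL(Q\|\pi)}\,\E_\pi e^\phi$.
\end{itemize}
We also need the basic step of the contraction principle of \citet{lt}, whose proof we recall.

\begin{lem}\label{lem:contract}
Let $a$ and $b$ be bounded real functions on a set, let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and let $\sigma$ be a uniform sign. Then
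$\E\exp\sup(a+\sigma\varphi(b))\le\E\exp\sup(a+\sigma b)$.
\end{lem}
\begin{proof}
Let $y_\pm=\sup(a\pm b)$. For any two points $w_\pm$, let $x_\pm=a(w_\pm)\pm\varphi(b(w_\pm))$. Then
\[
x_++x_-\le a(w_+)+a(w_-)+|b(w_+)-b(w_-)|\le y_++y_-,
\]
and $\max(x_+,x_-)\le\sup(a+|b|)=\max(y_+,y_-)$. Since the exponential is convex and increasing, $e^{x_+}+e^{x_-}\le e^{y_+}+e^{y_-}$. Now take suprema over $w_\pm$.
\end{proof}

\subsection{Stability of tolerant runs}

The actual run can change completely under a small perturbation of $w$. The family of tolerant runs, however, only shifts in $s$. To prove this, it is enough to control the noise on the reachable assignments.

\begin{lem}\label{lem:stable}
For all $u,p\in(0,1]$ there are distributions $\pi$ and $Q_w$, $w\in\cW$, on cascade parameters with $\KL(Q_w\|\pi)\le100\,\Gamma(p)/u^2$ and the following property. For every $w\in\cW$, every $z$ and every $s\ge0$, each of the inequalities
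\[
\ell_s(w,z)\le\ell_{s+u}(\tw,z),\qquad \ell_s(\tw,z)\le\ell_{s+u}(w,z)
\]
holds with probability at least $1-p$ over $\tw\sim Q_w$.
\end{lem}
\begin{proof}
Put $H_t=\ln\frac{eTm_t}{N_tp}\ge1$ and $\nu_t=u\gamma_t/(10N_t\sqrt{H_t})$. Let $\xi^t$ and $\zeta^t$ be independent standard Gaussian vectors and scalars. Set $\tilde\theta^t=\theta^t+\nu_t\xi^t$, and let $\tilde\alpha^t$ be $\alpha^t+\nu_t\zeta^t/B_t$ clipped to $[0,1]$. Let $Q_w$ be the law of $\tw$, and let $\pi=Q_0$. Clipping cannot increase the divergence, so
\[
\KL(Q_w\|\pi)\le\sum_t\frac{B_t^2}{\nu_t^2}=\frac{100}{u^2}\sum_t\kappa_tH_t\le\frac{100\,\Gamma(p)}{u^2}.
\]

\emph{One level.} Fix $z$, a level $t$, and a set $U$ of at most $m_t$ assignments. Add to $U$ the assignments of $y^{(t)}$, and let $U_c$ be the part of the enlarged set that belongs to clique $c$. Then $|U_c|\ge1$ and $\sum_c|U_c|\le2m_t$. Let
\[
V=\sum_{c\in\cC^t}\max_{y_c\in U_c}\big|(\xi^t)^\top\bft^t_c(x,y_c)\big| .
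\]
Consider any nonempty lattice $S\subseteq U$. Scores under $\theta^t$ lie in $[-N_tB_t,N_tB_t]$, so replacing $\alpha^t$ by $\tilde\alpha^t$ moves $\tau_S$ by at most $2N_t\nu_t|\zeta^t|$. Next replace $\theta^t$ by $\tilde\theta^t$. The score of each output in $\cY(S)\cup\{y^{(t)}\}$ moves by at most $\nu_tV$, and hence so do the max-marginals and the threshold. Thus, simultaneously for all such $S$ and all $a\in S\cup\{\star\}$,
\begin{equation}\label{eq:gap}
|\tilde g_S(a)-g_S(a)|\le2\nu_t\big(V+N_t|\zeta^t|\big).
\end{equation}
By (F1) and concavity, $\E V\le N_t\sqrt{2\ln(4m_t/N_t)}$. The function $V+N_t|\zeta^t|$ is $\sqrt2N_t$-Lipschitz in $(\xi^t,\zeta^t)$. By (F2), with probability at least $1-p/T$ it is at most
\[
N_t\Big(\sqrt{2\ln(4m_t/N_t)}+1+2\sqrt{\ln(T/p)}\Big)\le5N_t\sqrt{H_t},
\]
and then the right side of \eqref{eq:gap} is at most $u\gamma_t$. On this event, for any lattice $S\subseteq U$, a choice of $A^t$ allowed for one of $w,\tw$ at tolerance $s$ is allowed for the other at tolerance $s+u$. (For $S=\emptyset$ the only choice is $A^t=\emptyset$.) We say that level $t$ is \emph{stable on $U$}.

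\emph{First inequality.} The sets $U^t_s(w,z)$ do not depend on the noise. So with probability at least $1-p$, every level with $|U^t_s(w,z)|\le m_t$ is stable on $U^t_s(w,z)$. Assume this event. If $w$ does not overflow at tolerance $s$, every $s$-run of $w$ is an $(s+u)$-run of $\tw$, and the inequality follows. Otherwise let $t$ be the first level that exceeds its budget. The first $t-1$ steps of any $s$-run of $w$ begin an $(s+u)$-run of $\tw$. Hence $U^t_{s+u}(\tw,z)\supseteq U^t_s(w,z)$, and $\ell_{s+u}(\tw,z)=1$.

\emph{Second inequality.} If $w$ overflows at tolerance $s+u$, there is nothing to prove. Otherwise, with probability at least $1-p$, every level $t$ is stable on $U^t_{s+u}(w,z)$. Take an $s$-run of $\tw$. If its first $t-1$ steps begin an $(s+u)$-run of $w$, then its lattice $S^t$ lies in $U^t_{s+u}(w,z)$, and so step $t$ is allowed for $w$ as well. By induction it is an $(s+u)$-run of $w$. Hence $\tw$ does not overflow at tolerance $s$, and its largest cost is at most $\ell_{s+u}(w,z)$.
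\end{proof}

\subsection{Deviations of smoothed losses}

Let $\psi(v)$ be $2v-\frac12$ clipped to $[0,1]$. It is $2$-Lipschitz, equals $0$ for $v\le\frac14$, and equals $1$ for $v\ge\frac34$. For a function $h(\tw,z)\in[0,1]$, define its mean and its interquartile mean under $Q_w$:
\[
\bar h_w(z)=\int_0^1Q_w\{h(\cdot,z)>v\}\,dv,\qquad h^\circ_w(z)=\int_0^1\psi\big(Q_w\{h(\cdot,z)>v\}\big)\,dv .
\]
The distributions $Q_w$ of Lemma~\ref{lem:stable} are continuous in $w$ in total variation, so the suprema below are measurable.

\begin{lem}\label{lem:dev}
Suppose that $\KL(Q_w\|\pi)\le K$ for all $w\in\cW$. Fix $\lambda>0$ and $\delta'\in(0,1)$, and let $\Delta'=(K+\ln(1/\delta'))/n$. Each of the following holds for all $w\in\cW$ with probability at least $1-\delta'$:
\begin{itemize}
\item[(a)] $\hE\bar h_w\le2\E\bar h_w+\Delta'$;
\item[(b)] $\E\bar h_w\le2\hE\bar h_w+2\Delta'$;
\item[(c)] $\E h^\circ_w-\hE h^\circ_w\le4\lambda(\E\bar h_w+\hE\bar h_w)+\Delta'/\lambda$.
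\end{itemize}
\end{lem}
\begin{proof}
Parts (a) and (b) are standard PAC-Bayesian bounds. On $[0,1]$ we have $e^h\le1+2h$ and $e^{-h}\le1-h/2$. So for fixed $\tw$, both $\exp(n\hE h-2n\E h)$ and $\exp(n\E h/2-n\hE h)$ have expectation at most $1$. Apply (F3) and Markov's inequality.

For (c), fix $v$, write $q_w(z)=Q_w\{h(\cdot,z)>v\}$, and let
\[
X_v=n\sup_w\big\{\lambda(\E-\hE)\psi(q_w)-4\lambda^2(\E+\hE)q_w\big\}.
\]
By Jensen's inequality, replacing $\E$ inside the supremum by the average over an independent sample $z'_1,\dots,z'_n$ can only increase $\E e^{X_v}$. Swapping $z_i$ with $z'_i$ changes the sign of $\psi(q_w(z'_i))-\psi(q_w(z_i))$ and leaves $q_w(z_i)+q_w(z'_i)$ unchanged. We may therefore insert independent uniform signs $\sigma_i$. Splitting the supremum between the two samples and using Cauchy--Schwarz gives the first inequality below:
\begin{align*}
\E e^{X_v}&\le\E\exp\sup_w\sum_i\big(2\lambda\sigma_i\psi(q_w(z_i))-8\lambda^2q_w(z_i)\big)\\
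&\le\E\exp\sup_w\sum_i(4\lambda\sigma_i-8\lambda^2)\,q_w(z_i)\\
&\le e^K\,\E\,\E_{\tw\sim\pi}\exp\sum_i(4\lambda\sigma_i-8\lambda^2)\ind{h(\tw,z_i)>v}\ \le\ e^K .
\end{align*}
The other three follow from Lemma~\ref{lem:contract} applied to one index at a time, from (F3), and from $\cosh(4\lambda)\le e^{8\lambda^2}$. By Jensen's inequality, $\E\exp\int_0^1X_v\,dv\le e^K$. So $\int_0^1X_v\,dv\le n\Delta'$ with probability at least $1-\delta'$, which implies (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

In Steps 1--3 we fix $\epsilon\in(0,1]$ and write
\[
D=\frac{\Gamma(\epsilon)+\ln(1/\delta)}{n},\qquad \mathcal E=\sqrt{\epsilon D}+D .
\]
Since $\Gamma\ge\kappa\ge1$, we have $\Gamma(\epsilon4^{-j})\le(1+2j)\Gamma(\epsilon)$ for $j\ge0$. For $w\in\cW$, let $F(s)=\E\ell_s(w,Z)$ and $\hF(s)=\hE\ell_s(w,Z)$. Both are nondecreasing. We show that, with probability at least $1-\delta$,
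\begin{equation}\label{eq:goal}
F(0)\le\int_0^1\hF(s)\,ds+O(\mathcal E)\qquad\text{for all $w$ with }\int_0^1\hF(s)\,ds\le\epsilon .
\end{equation}
Every such $w$ has $\hF(1/2)\le2\epsilon$.

\paragraph{Step 1: a constant shift in tolerance.} Let $a\in\{0,1/3\}$. Use Lemma~\ref{lem:stable} with $u=1/12$ and $p=\epsilon/4$, and take $h=\ell_{a+u}$. The probability $Q_w\{h(\cdot,z)>v\}$ is at least $3/4$ if $v<\ell_a(w,z)$. It is at most $p\le1/4$ if $v\ge\ell_{a+1/6}(w,z)$. Therefore
\[
\ell_a(w,\cdot)\le h^\circ_w\le\ell_{a+1/6}(w,\cdot),\qquad \hE\bar h_w\le\hF(1/2)+p\le3\epsilon .
\]
Apply Lemma~\ref{lem:dev}(b) and (c) with $\delta'=\delta/8$, so that $\Delta'=O(D)$, and with $\lambda=\sqrt{\Delta'/(\epsilon+\Delta')}$. They give
\[
F(a)-\hF(a+1/6)\le4\lambda(9\epsilon+2\Delta')+\Delta'/\lambda=O(\mathcal E).
\]
Thus, outside an event of probability at most $\delta/2$,
\begin{equation}\label{eq:coarse}
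\hF(1/6)\ge F(0)-O(\mathcal E),\qquad \hF(1/2)\ge F(1/3)-O(\mathcal E).
\end{equation}

\paragraph{Step 2: small tolerances.} The integral in \eqref{eq:goal} also involves $\hF(s)$ for $s$ near $0$, which may be much smaller than $\hF(1/6)$. We show that this forces $F(0)$ to be smaller than $F(1/3)$.

Let $s_j=2^j\sqrt{D/\epsilon}$. For each $j\ge1$ with $s_j\le1/6$, use Lemma~\ref{lem:stable} with $u=s_j/2$ and $p=\epsilon4^{-j}$, and take $h=\ell_{1/6+u}-\ell_u\in[0,1]$. Taking expectations over $\tw$ in that lemma gives
\[
\ell_{1/6}(w,\cdot)-\ell_{s_j}(w,\cdot)-2p\ \le\ \bar h_w\ \le\ \ell_{1/3}(w,\cdot)-\ell_0(w,\cdot)+2p .
\]
Apply Lemma~\ref{lem:dev}(a) with $\delta'=\delta2^{-j-1}$. Here $\Delta'=O(jD/s_j^2)=O(j4^{-j}\epsilon)$. Outside an event of probability at most $\delta/2$, all these $j$ therefore satisfy
\[
\hF(1/6)-\hF(s_j)\le2\big(F(1/3)-F(0)\big)+O(j4^{-j}\epsilon).
\]
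By monotonicity, the same bound holds with $s_j$ on the left replaced by any $s\in[s_j,2s_j)$. For $s<s_1$ we use $\hF(1/6)-\hF(s)\le2\epsilon$. Since $\epsilon s_1+\sum_{j\ge1}s_j\,j4^{-j}\epsilon=O(\sqrt{\epsilon D})$, integrating over $[0,1/6]$ gives
\begin{equation}\label{eq:fine}
\int_0^{1/6}\hF(s)\,ds\ge\tfrac16\hF(1/6)-\tfrac13\big(F(1/3)-F(0)\big)-O(\mathcal E).
\end{equation}

\paragraph{Step 3: combining the scales.} By monotonicity and \eqref{eq:fine}, and then by \eqref{eq:coarse},
\begin{align*}
\int_0^1\hF(s)\,ds&\ge\tfrac12\hF(1/6)+\tfrac12\hF(1/2)-\tfrac13\big(F(1/3)-F(0)\big)-O(\mathcal E)\\
&\ge F(0)+\tfrac16\big(F(1/3)-F(0)\big)-O(\mathcal E).
\end{align*}
Since $F(1/3)\ge F(0)$, this proves \eqref{eq:goal}.

\paragraph{Step 4: all values of $\epsilon$.} Apply \eqref{eq:goal} with $\epsilon_i=2^{-i}$ and $\delta_i=\delta2^{-i-1}$ for every $i\ge0$. Note that $\ln(1/\delta_i)\le\ln(1/\delta)+\Gamma(\epsilon_i)$. Given $\epsilon\in[0,1]$, choose $i$ with $\epsilon_+\le\epsilon_i<2\epsilon_+$. The corresponding $D$ is at most $2\Delta$, because $\Gamma$ is decreasing. Also $\epsilon_i\le2\epsilon+2\Delta$, because $\kappa/n\le\Delta$. Hence $\mathcal E=O(\sqrt{\epsilon\Delta}+\Delta)$. Finally, $\E[\cL]\le F(0)$ and $\int_0^1\hF=\hE[\cL^\gamma]$. \qed

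\subsection{Proof of Corollary~\ref{cor:ens}}

Let $\ell_s$ be the indicator that the summed gap is at most $s\gamma$. Concatenate the weights into a vector of norm at most $B'=B/\sqrt P$. List the cliques of each sub-model separately, which gives $N'=P|\cC|$ cliques and $Pm$ assignments. Define the noise as in Lemma~\ref{lem:stable} with these values.

Inequality \eqref{eq:gap} then holds for the summed gap. Indeed, the changes due to the weights add up to at most $2\nu V$, and the change due to $\alpha$ is at most $2|\cC|B\nu|\zeta|/B'\le2N'\nu|\zeta|$. So the conclusion of Lemma~\ref{lem:stable} holds with $\kappa_1=(N'B'/\gamma)^2$. The proof of Theorem~\ref{thm:upper} uses only that conclusion and the monotonicity of $\ell_s\in[0,1]$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:reuse}}

We use two published results.
\begin{itemize}
\item[(F4)] \citep{klein} If $X$ is binomial with parameters $n'$ and $p\le1/2$, and if $0<\beta\le1/2$ and $\beta^2pn'\ge3$, then $\P(X\le(1-\beta)pn')\ge e^{-9\beta^2pn'}$.
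\item[(F5)] \citep{joagdev} The coordinates $X_i$ of a collection of independent multinomial vectors are negatively associated. In particular, $\P(X_i>a\text{ for all }i)\le\prod_i\P(X_i>a)$.
\end{itemize}

\subsection{Selecting under-sampled cells}

Write $[k]=\{1,\dots,k\}$. Let $x=(b,\omega)$, where the \emph{block} $b\in[k]$ and the entries $\omega_{t,j}\in[G]$, for $t\in[T]$ and $j\in[J]$, are independent and uniform. A \emph{selection} picks at most one \emph{cell} $(j,v)\in[J]\times[G]$ for each \emph{slot} $(t,b)$. The input $(b,\omega)$ is \emph{hit at level $t$} if slot $(t,b)$ has a cell $(j,v)$ and $\omega_{t,j}=v$. It is \emph{hit} if this happens at some level. We write $\hP$ for sample frequencies.

\begin{lem}\label{lem:select}
Let $T,k,J,n\ge1$ and $\epsilon\in[0,1]$. Put
\[
M=Tk,\qquad H=\ln\frac{eJT}{\min\{1,\epsilon+M/n\}},\qquad\Delta_0=\frac{MH}n .
\]
There is a $G$ such that, with probability at least $1/4$, some selection has $\hP(\hit)\le\epsilon$ and
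$\P(\hit)-\hP(\hit)\gtrsim\min\{1,\sqrt{\epsilon\Delta_0}+\Delta_0\}$.
\end{lem}
\begin{proof}
Let $n_b$ be the number of sample points in block $b$, and let $\rho=n/(kG)$. In each of two cases we define \emph{typical} blocks and \emph{good} cells, and we pick a good cell whenever a slot of a typical block has one. Each block will be typical with probability at least $3/4$. In a typical block, given the block memberships and the entries of earlier levels, each cell will be good with probability at least $1/(JG)$. Goodness will be an upper bound on a coordinate of one of $J$ independent multinomial vectors. By (F5), each slot is then filled with probability at least $\frac34(1-1/e)>7/16$. It follows that at least $M/4$ slots are filled with probability at least $1/4$, since otherwise the expected number would be at most $7M/16$.

Let $C_0$ be a sufficiently large absolute constant.

\emph{Case 1: $\epsilon\le C_0\Delta_0$.} Take $G=\lceil16T\max\{1,1/\Delta_0\}\rceil$. Then $\rho\le H/16$ and
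\[
JG\ge\frac{16JT\max\{1,n/M\}}H\ge\frac{e^H}H\ge e^{H/2}.
\]
Call a block typical if $n_b\le4n/k$, which has probability at least $3/4$ by Markov's inequality. Call a cell $(j,v)$ good for slot $(t,b)$ if no sample point of the block has $\omega_{t,j}=v$. This has probability $(1-1/G)^{n_b}\ge e^{-8\rho}\ge1/(JG)$.

The resulting selection has $\hP(\hit)=0$. A block with $i\le T$ filled slots contributes $(1-(1-1/G)^i)/k\ge i/(2kG)$ to $\P(\hit)$. With $M/4$ filled slots, $\P(\hit)\ge T/(8G)\gtrsim\min\{1,\Delta_0\}$. This is enough because $\epsilon\le C_0\Delta_0$.

\emph{Case 2: $\epsilon>C_0\Delta_0$.} Take $G=\lceil e^{27}T/\epsilon\rceil$ and $h=\frac19\ln(JG)\ge3$. Since $\epsilon\ge M/n$, we have $H\le9h\le H+28$. Also $\rho\ge C_0H/(2e^{27})$, so $\rho\ge16h$ if $C_0$ is large enough. Call a block typical if $|n_b-n/k|\le2\sqrt{n/k}$. This has probability at least $3/4$ by Chebyshev's inequality, and it implies $n_b\ge n/(2k)$.

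In a typical block, treat the levels in order. At level $t$, let $n'$ be the number of sample points of the block that are not yet hit. Call $(j,v)$ good if at most $n'/G-\sqrt{hn'/G}$ of them have $\omega_{t,j}=v$. Each pick removes at most a $1/G$ fraction of the remaining points. Hence $\hP(\hit)\le T/G\le\epsilon$, and throughout $n'/G\ge\rho/4\ge4h$. By (F4) with $\beta=\sqrt{hG/n'}$, a cell is good with probability at least $e^{-9h}=1/(JG)$.

Let $d$ be the sample frequency minus the probability of the part of the block that is not yet hit. Its initial value $d_0$ satisfies $|d_0|\le2\sqrt{\rho G}/n$. A pick multiplies the probability of that part by exactly $1-1/G$, so it changes $d$ to at least $(1-1/G)d+\sqrt{h\rho}/(2n)$. Note that $(1-1/G)^T\ge1/2$. After $i$ picks, the contribution of the block to $\P(\hit)-\hP(\hit)$ is therefore
\[
d-d_0\ \ge\ \frac{i\sqrt{h\rho}}{4n}-\frac iG|d_0|\ \ge\ \frac{i\sqrt{h\rho}}{8n},
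\]
where the last step uses $Gh\ge256$. With $M/4$ filled slots, the total is at least
\[
\frac{M\sqrt{h\rho}}{32n}=\frac1{32}\sqrt{\frac TG\cdot\frac{Mh}n}\gtrsim\sqrt{\epsilon\Delta_0}.
\]
This is enough because $\epsilon>\Delta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k=\lfloor(NB/\gamma)^2/2000\rfloor\ge1$ and $J=\lfloor q/2\rfloor$, and take the input distribution of Lemma~\ref{lem:select}. Since $M\le\kappa\lesssim M$ and $q\le3J$, we have $\Delta\lesssim\Delta_0$. It remains to realize every selection by some $w\in\cW$.

\paragraph{The cascade.} Each level is a star with a hub and $N$ leaves, and its cliques are the $N$ edges. A leaf takes $q$ values. At level $t$ the hub takes as values the strings of length $t$ over the digits $\{0,\dots,q-1\}$. The lattice $S^1$ contains all assignments. Refinement extends the hub string of each surviving assignment by every digit, and drops assignments that belong to no complete output. The correct hub string is all zeros, and every $\alpha^t$ is $1/2$.

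All cliques share one feature vector, which depends only on $x$ and the hub string. Suppose that the previous level kept exactly the assignments of one string, or that $t=1$. Then the lattice has $q$ strings and $Nq^2=m_t$ assignments. The max-marginal of an assignment is the score of its string. The threshold is the midpoint of the maximum and the mean of the $q$ scores.

Let $e_0$, $e_{b,j}$ and $e_{b,j,v}$ be orthonormal vectors, and put $\eta=5\gamma$. For a given selection, let $\chi^t$ be the sum of $e_{b,j,v}$ over the filled slots $(t,b)$ and their cells $(j,v)$.

\paragraph{Filtering.} At level $t$, a string ending in $0$ has feature $e_0$, and a string ending in $j\in[J]$ has feature $e_{b,j,\omega_{t,j}}$. All other strings have feature $0$. Set $\theta^t=\frac\eta N(e_0+3\chi^t)$. We call this a \emph{standard} level.

\paragraph{Efficiency.} Use standard levels for $t<T$, followed by a \emph{modified} level $T$. There, a string ending in $j\in[J]$ has feature $(e_0+e_{b,j}-e_{b,j,\omega_{T,j}})/2$ if its first $T-1$ digits are zero, and feature $e_0/2$ otherwise. All other strings have feature $0$. Let $j_b$ be the first coordinate of the cell in slot $(T,b)$, or $1$ if that slot is empty. Set
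\[
\theta^T=\frac{2\eta}N\Big(e_0+3\sum_be_{b,j_b}+3\chi^T\Big).
\]

\paragraph{The runs.} In both constructions $\|\theta^t\|_2^2\le4(1+18k)\eta^2/N^2\le1900k\gamma^2/N^2\le B^2$. By induction on the level, the scores and thresholds, in units of $\eta$, are as follows.
\begin{center}\small
\begin{tabular}{|l|l|c|l|}
\hline
Level and input & Nonzero scores, by last digit & Threshold in & Survivors\\
\hline
standard, not hit at this level & digit $0$: $1$ & $[1/2,5/8]$ & digit $0$\\
standard, hit through $(j,v)$ & digit $0$: $1$; digit $j$: $3$ & $[3/2,2]$ & digit $j$\\
modified, hit at no level & digit $j_b$: $4$; rest of $[J]$: $1$ & $[2,21/8]$ & digit $j_b$\\
modified, hit at some level & all of $[J]$: $1$ & $[1/2,3/4]$ & all of $[J]$\\
\hline
\end{tabular}
\end{center}
A standard level keeps exactly one string, as the induction requires. That string is all zeros if and only if there has been no hit so far. In every row, the correct output has the same score as digit $0$.

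Every gap has absolute value at least $\eta/4>\gamma$. So for $s\le1$ the actual run is the only $s$-run, there is no overflow, and $\cL^\gamma=\cL$ pointwise. In the two constructions, respectively,
\[
\cL_f=\ind{\hit},\qquad \cL_{e,T}=\frac1q+\frac{J-1}q\,\ind{\hit}.
\]
Since $1/5\le(J-1)/q\le1$, the theorem follows from Lemma~\ref{lem:select}. \qed

\subsection{Proof of Proposition~\ref{prop:reuse}}

Let $x$ be uniform on $[10n]$, let the labels be $0,1,2,3$, and let $0$ always be correct. Refinement is the identity, and $\alpha^1=\alpha^2=0$, so each threshold is the mean score on the current lattice.

Let $e_0,\dots,e_{10n}$ be orthonormal. At level $1$ the four labels have features $e_0/2$, $e_0/2$, $e_x$ and $-e_0$. Put $\beta_x=-(10n)^{-1/2}$ if $x$ is in the sample, and $\beta_x=(10n)^{-1/2}$ otherwise. The vector $\theta^1=2e_0+\sum_x\beta_xe_x$ has norm $\sqrt5$. The scores are $(1,1,\beta_x,-2)$ and the threshold is $\beta_x/4$. On the sample, the survivors are $\{0,1\}$ and the correct label has gap greater than $1$. Off the sample, the survivors are $\{0,1,2\}$.

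At level $2$ use the scalar features $(1/4,-1/4,1,0)$ and $\theta^2=4$, which give scores $(1,-1,4,0)$. On the sample the threshold is $0$, so the correct label has gap $1$ and ramp loss $0$. Off the sample the threshold is $4/3$, and the correct label is pruned. This happens with probability at least $9/10$. \qed

\end{document}
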